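# Discrete Locally Optimal Load Balancing: A Lower Bound for Short Moves and a poly(L, log Δ) Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns *discrete locally optimal load balancing*. Every node of a graph of maximum degree $\Delta$ holds at most $L$ indivisible tokens, and the tokens must be rearranged until neighbouring loads are within one of each other. We consider deterministic LOCAL algorithms whose running time does not depend on the number of nodes. Feuilloley, Hirvonen and Suomela gave one that takes $O(L^3\Delta^L)$ rounds and delivers every surplus token within distance $L$.

We show that short moves force a polynomial dependence on $\Delta$. For fixed $L\ge2$ and $r$, an algorithm that assigns each surplus token to a net recipient within distance $r$ needs $\Omega(\Delta^{1/(2r+2)})$ rounds.

Without this restriction, we solve the problem in $\operatorname{poly}(L,\log\Delta)$ rounds, which is optimal up to the degree of the polynomial. The main step is a $\operatorname{polylog}\Delta$-round algorithm for a variant of maximal matching in 2-coloured graphs, in which edges may have arbitrary integer multiplicities.

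## 1 Introduction

We study how far the discrete load balancing algorithm of Feuilloley, Hirvonen and Suomela [10] can be improved.

### 1.1 Discrete load balancing

The input is a graph $G=(V,E)$ of maximum degree $\Delta\ge2$, with loads $x\colon V\to\{0,\dots,L\}$. The output consists of loads $y\colon V\to\{0,\dots,L\}$ and a flow on the edges whose net inflow at each node $v$ is $y(v)-x(v)$. Every edge $\{u,v\}$ must satisfy $|y(u)-y(v)|\le1$. We assume $L\ge2$, as the problem is otherwise trivial.

### 1.2 Local algorithms and their range

A *local algorithm* is a deterministic algorithm in the LOCAL model, with unique identifiers and known $L$ and $\Delta$, whose running time $T$ is independent of $n=|V|$.

For divisible loads, $O(L^3\log\Delta)$ rounds suffice [10]. For indivisible tokens the bound in [10] is $O(L^3\Delta^L)$, and that paper asks whether $\operatorname{poly}(L,\Delta)$ is possible.

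An algorithm has *range* $r$ if every node $v$ with $y(v)<x(v)$ also names a destination within distance $r$ for each of its $x(v)-y(v)$ surplus tokens. Each node $u$ with $y(u)>x(u)$ must be named exactly $y(u)-x(u)$ times. Thus a chain of tokens replacing one another counts as a single long move.

The discrete algorithm of [10] has range $L$: its tokens lose at least one unit of height per hop, and a node that has given up a token never receives another.

### 1.3 Signed matchings

Let $F$ be a graph that is properly coloured white and black. A *signed matching* assigns an integer, possibly negative, to each edge, so that the sum at every node is $0$ or $1$. The nodes with sum $1$ are *matched*. A signed matching is *maximal* if every edge has a matched endpoint.

With nonnegative integers this is bipartite maximal matching, for which local algorithms need $\Omega(\Delta)$ rounds [2]. Negative integers let a white node take a distant black node as its partner.

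### 1.4 Contributions

Our first result limits all algorithms that keep tokens close to their origin.

**Theorem 1.** *If a local algorithm of range $r\ge1$ solves discrete load balancing in $T$ rounds, even just on forests, then*
$$\Delta<\bigl(4Lr(T+r+2)^2\bigr)^{r+1}.$$
*In particular, $T=\Omega(\Delta^{1/(2r+2)})$ for fixed $L$ and $r$.*

At constant load and range, then, the logarithmic time of the fractional algorithm is unattainable. The same proof gives a weaker bound for arbitrary range.

**Theorem 2.** *Every local algorithm for discrete load balancing satisfies $\Delta<\bigl(8L(T+3)^2\bigr)^{T+4}$.*

We then show that the restriction in Theorem 1 cannot be removed.

**Theorem 3.** *A local algorithm finds a maximal signed matching in $\operatorname{polylog}D$ rounds in 2-coloured graphs of maximum degree $D$.*

**Theorem 4.** *A local algorithm solves discrete load balancing in $\operatorname{poly}(L,\log\Delta)$ rounds.*

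Theorem 2 gives $T=\Omega(\log\Delta/\log\log\Delta)$ when $L\le\log\Delta$, and $T=\Omega(L)$ always holds [10]. Hence:

**Corollary 5.** *For local algorithms, the complexity of discrete load balancing is $(L\log\Delta)^{\Theta(1)}$.*

Our algorithms use unbounded messages. Their exponents are large, and we have not optimised them.

## 2 Related work

**Load balancing.** The best published bound for local algorithms that we know of is $O(L^3\Delta^L)$ [10]. Brandt et al. [6] record the conjecture that $\operatorname{poly}(L,\Delta)$ rounds do not suffice; Theorem 4 contradicts it. If the time may depend on $n$, one can insert a fast maximal matching algorithm, such as [7], into the algorithm of [10]. Algorithms for general potential problems [4] also depend on $n$.

**Lower bounds for matchings.** Balliu et al. [2] and Brandt and Olivetti [8] prove lower bounds linear in $\Delta$ for maximal matching and for relaxations in which partners are adjacent. These correspond to range $1$, where they are stronger than Theorem 1. We use Marks' games [14] on a high-girth graph of identifiers, following Brandt et al. [5]. As in [2, 8], we bound the number of edges that a node can dispose of per round. The new ingredient is a nested family of payoffs that controls tokens in transit. The order $\log\Delta/\log\log\Delta$ in Theorem 2 is familiar from Kuhn, Moscibroda and Wattenhofer [13]; we include that theorem as a by-product.

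**Stable assignments.** We use one algorithm as a black box. Suppose that each customer is adjacent to one or two servers, and each server to at most $m$ customers. The *load* of a server is the number of customers assigned to it. In $O(m^4)$ rounds, independently of $n$, one can assign each customer to an adjacent server whose load exceeds that of the customer's other server by at most one [6, Theorem 18]. The first polynomial bound is due to Czygrinow et al. [9].

**Rounding and sparsification.** Repeated halving of degrees goes back to [11, 12], and nearly stable orientations are used for splitting in [3]. We also use the degree peeling of Parnas and Ron [15], the bitwise thinning of Awerbuch et al. [1], and the exponential potential that is standard in online load balancing. A recent $O(\log n)$-round matching approximation [16] computes a bounded-degree edge set whose endpoints form a vertex cover, by serving either a node or all its neighbours. Lemma 11 has a similar goal and uses the same alternative, but with distant partners and no dependence on $n$.

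## 3 Negative results

We first set up the games, and then prove Theorems 1 and 2.

### 3.1 Edge games

Fix an algorithm, and integers $\tau$ and $N$ to be chosen later. Let $\Gamma$ be a finite $N$-regular bipartite graph of girth greater than $2\tau+3$, with distinct identifiers. Its white nodes have load $L$ and its black nodes have load $0$.

A *$t$-tree at $v$* is a subtree of $\Gamma$, rooted at $v$, whose leaves have depth $t$ and whose other nodes have degree $\Delta$. An *instance at $v$* is a $(\tau+1)$-tree at $v$. We run the algorithm on it, with the rest of $\Gamma$ added as isolated nodes and with ports ordered by identifiers. White nodes can only lose load and black nodes can only gain it. Since $L\ge2$, at least one end of every edge changes its load.

Each edge $e=\{w,b\}$ of $\Gamma$, with $w$ white, carries a game of $\tau$ moves. The position at time $0$ is $e$ itself. A position at time $t\ge1$ is a $t$-tree that contains the previous position; it is rooted at $w$ if $t$ is odd and at $b$ if $t$ is even. White chooses the odd positions and Black the even ones. Thus White first chooses a star at $w$, and each later move adds two layers on the mover's side of $e$.

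An instance at $v$ determines a play on each of its $\Delta$ edges at $v$. Conversely, we have the following property.

**Simultaneous play.** Fix $\Delta$ edges at a white node $w$, and a strategy for Black on each. Some instance at $w$ follows all these strategies. Indeed, in a $t$-tree at $w$ with $t$ odd, Black's moves extend disjoint branches, and together they form a $(t+2)$-tree at $w$. This tree determines White's replies. The same holds at a black node, where White's first moves combine into a 2-tree.

A *payoff* is a real function of the final position. It may depend on earlier positions, since the final position determines them. A payoff is a *white account* if its sum over the edges at $w$ is at most $2L$, in every instance at every white node $w$. For a white account $X$, let $X[t]$ be the value of the position at time $t$ when White minimises $X$ and Black maximises it. Black accounts and their values are defined symmetrically. A move of the opponent never increases the value of an account.

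**Lemma 6.** *Let $X$ be a white account and $X'$ a black account.*

1. *For every $t$, the values $X[t]$ sum to at most $2L$ at the root of every instance at a white node. The same holds for $X'[t]$ at black nodes.*
2. *If $X+X'\ge0$ in all final positions, then $X[t]+X'[t]\ge0$ in all positions.*

*Proof.* For the first part, use downward induction on $t$. If White is to move, then $X[t]\le X[t+1]$ on every edge. If Black is to move, its optimal moves on all $\Delta$ edges can be realised in one instance, and they preserve the values. For the second part, let White play optimally for $X$ and Black optimally for $X'$. The outcome satisfies $X\le X[t]$ and $X'\le X'[t]$. ∎

### 3.2 Algorithms of bounded range

We now prove Theorem 1. A positive value of an account can be read as a promise made by its owner. The idea is that a node must either change its load or make a promise on every edge, and that it can afford only a few new promises at a time.

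Every surplus token follows a path from a white node to a black node. These paths have odd length, so we may assume that $r$ is odd. Put
$$\tau=T+r+1,\qquad Q=r(\tau+1)^2,\qquad \delta=\frac1{4LQ},\qquad N=2(Q+1)\Delta .$$
The final position of $e$ determines the outputs of all nodes within distance $r-1$ of its endpoints. Hence it determines all token paths through $e$.

**Basic payoffs.** Let $p_i$ count the paths whose $i$th edge is $e$, and let $q_i$ count those whose $i$th edge from the end is $e$. Set $a_0=b_0=0$, and for $1\le j\le r$ set
$$(a_j,b_j)=\begin{cases}(p_j-p_{j-1}+\dots+p_1,\ \ q_j-q_{j-1}+\dots+q_1)&j\text{ odd},\\ (q_j-q_{j-1}+\dots-q_1,\ \ p_j-p_{j-1}+\dots-p_1)&j\text{ even}.\end{cases}$$
Both $a_r$ and $b_r$ equal the net flow $f$ from the white end of $e$ to the black end. Moreover,
$$a_j+b_{j-1}\ge0\quad\text{and}\quad b_j+a_{j-1}\ge0,\tag{1}$$
since each sum equals $p_j$ or $q_j$.

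Summing over the edges at a white node, we have $\sum p_1\le L$, $\sum p_{2i+1}=\sum p_{2i}$ and $\sum q_{2i}\le\sum q_{2i-1}$. So each $a_j$ sums to at most $L$ at a white node. Symmetrically, each $b_j$ sums to at most $L$ at a black node.

**Nested accounts.** Let $I$ be the set of triples $(i,s,t)$ with $1\le i\le r$ and $0\le t\le s\le\tau$. Then $|I|\le Q$. Set $W_{0,s}=B_{0,s}=0$, and for $1\le j\le r$ and $0\le s\le\tau$ define
$$W_{j,s}=a_j+\delta\sum_{\substack{(i,s',t)\in I\\ i<j,\ t>s}}W_{i,s'}[t],\qquad B_{j,s}=b_j+\delta\sum_{\substack{(i,s',t)\in I\\ i<j,\ t>s}}B_{i,s'}[t].\tag{2}$$

**Lemma 7.** *Each $W_{j,s}$ is a white account and each $B_{j,s}$ is a black account. All their values are integer multiples of $\delta^{r-1}$. For $j\ge1$,*
$$W_{j,s}[t]+B_{j-1,s}[t]\ge0\quad\text{and}\quad B_{j,s}[t]+W_{j-1,s}[t]\ge0.\tag{3}$$

*Proof.* Use induction on $j$. By Lemma 6, $W_{j,s}$ sums to at most $L+2LQ\delta\le2L$ at a white node. It is a multiple of $\delta^{j-1}$, because $1/\delta$ is an integer. Finally, $W_{j,s}+B_{j-1,s}$ is the sum of $a_j+b_{j-1}$ and terms $\delta(W_{i,s'}[t]+B_{i-1,s'}[t])$ with $i<j$. All of these are nonnegative by (1) and the induction hypothesis, so Lemma 6 gives (3). The black case is symmetric. ∎

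*Proof of Theorem 1.* Suppose that $\Delta\ge\delta^{-r-1}$.

Call a position at time $t$ *calm* if $W_{j,s}[t]\le0$ and $B_{j,s}[t]\le0$ for all $j$ and all $s\ge t$. On an edge whose initial position is calm, the first player who moves to a position that is not calm *loses*. If the play stays calm, White loses if $y(w)\ne L$, and Black loses otherwise. In a play that stays calm, the loser's endpoint has therefore changed its load.

**Finding a losing node.** Blame each edge of $\Gamma$ on one endpoint. If its initial position is not calm, blame the owner of an account with positive value. Otherwise one player has a winning strategy, and we blame the other player's endpoint.

Some node is blamed for at least $N/2=(Q+1)\Delta$ edges. Since $\Delta\delta^{r-1}>2L$, each of its at most $Q$ accounts has positive initial value on fewer than $\Delta$ of its edges. So it has $\Delta$ initially calm edges on which the opponent wins. The rest of the argument is symmetric in the colours, and we assume that this node is a white node $w$.

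**Black's strategy.** On each of these edges, Black follows its winning strategy while the play is calm. Let $s(e)$ be the time of the first position that is not calm, or $\tau$ if there is none. Each position at a time $t\le s(e)$ is either calm or reached from a calm position by a move of White. Hence
$$B_{i,s}[t]\le0\text{ on }e\qquad\text{for all }(i,s,t)\in I\text{ with }t\le s(e).\tag{4}$$
From time $s(e)$ onwards, Black plays optimally for $B_{r,s(e)}$, so this payoff ends up at most $0$. Fix an instance at $w$ that follows all $\Delta$ strategies.

**The load of $w$ does not change.** Let $\sigma(i,s,t)$ be the sum of $B_{i,s}[t]$ over the edges with $s(e)<t$. By (4), it is at least the sum over all $\Delta$ edges. By (3) and Lemma 6, it follows that $\sigma(i,s,t)\ge-2L$. Adding the inequalities $B_{r,s(e)}\le0$ gives
$$\bigl(L-y(w)\bigr)+\delta\sum_{(i,s,t)\in I,\ i<r}\sigma(i,s,t)\le0 .$$
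Thus $L-y(w)\le2LQ\delta=1/2$, and so $y(w)=L$. It also follows that
$$\sigma(i,s,t)\le2L(Q-1)\qquad\text{for }0\le i<r.\tag{5}$$

**Counting promises.** Black wins every game and $y(w)=L$, so no play stays calm. By (4), each edge $e$ then has a triple $(j,s,t)\in I$ with $t=s(e)$ and $W_{j,s}[t]>0$.

Fix a triple $(j,s,t)$. On the edges with $s(e)\ge t$, the values $W_{j,s}[t]$ are nonnegative by (3) and (4). By Lemma 6, (3) and (5), their sum over these edges is at most
$$2L+\sigma(j-1,s,t)\le2LQ.$$
Positive values are at least $\delta^{r-1}$, so at most $2LQ\delta^{1-r}$ edges use this triple. Therefore $\Delta\le2LQ^2\delta^{1-r}<\delta^{-r-1}$, a contradiction. ∎

### 3.3 Arbitrary local algorithms

Without a bound on the range, the depth of the nesting is still bounded by the number of moves.

*Proof of Theorem 2.* Take $\tau=T+2$. The final position of an edge determines its flow $f$, which is an integer because the instance is a forest.

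Repeat Section 3.2 with two indices, so that $r=2$ in the definitions of $I$, $Q$, $\delta$ and $N$. Put $a_1=b_1=-f$ and $a_2=b_2=f$. These payoffs sum to at most $L$ at every node. Read "$j-1$" as "the other index", and omit the conditions $i<j$ and $i<r$ throughout. Then (1) holds with equality.

In (2) we have $s'\ge t>s$, so the definition and the proof of Lemma 7 now proceed by downward induction on $s$. All values are multiples of $\delta^{\tau}$. With $\delta^\tau$ in place of $\delta^{r-1}$, the game argument refutes $\Delta\ge\delta^{-\tau-2}$. As $1/\delta=8L(T+3)^2$, this proves the claim. ∎

## 4 Positive results

We prove Theorem 3 in Sections 4.1–4.4 and deduce Theorem 4 in Section 4.5.

Let $F$ be a 2-coloured graph of maximum degree at most $D=2^\Lambda\ge4$. An algorithm is *fast* if it takes $\operatorname{polylog}D$ rounds. Auxiliary objects are simulated by nodes of $F$, their *hosts*, and arbitrary choices are made using identifiers.

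At first we allow each node polylogarithmically many partners. We choose a vertex cover of *clients* and try to find a partner for each by rounding a fractional solution. The rounding may fail for some clients. When it does, it reveals many other clients nearby, enough to serve fractionally as partners for *all neighbours* of the failed ones. These neighbours replace the failed clients in the cover, and the new rounding problem has half the degree.

### 4.1 Plans

We use the following parameters.

- $\varepsilon$ is the largest power of two that is at most $1/(8\Lambda)$. Also $\gamma=\varepsilon^2/2$ and $\rho=1-\gamma$.
- $m$ is the smallest power of two with $\varepsilon(1+\varepsilon)^{\varepsilon m}\ge D^2$.
- $C=2/\gamma+3m$, $\ \eta=\gamma/C^2$ and $A=\eta^{-1}\ln(D/\eta)$.
- $R$ is the smallest power of two that is at least $(A+C)/\gamma$.
- $M=\max\{6RD,(1+\varepsilon)^{m+2}\}$ and $\ell=\lceil\gamma^{-1}\ln M\rceil+2$.

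The numbers $m$, $R$ and $\ell$ are polylogarithmic in $D$.

**Definition.** A *plan of width $d$ and gain $g$* is a directed multigraph with in-degrees at most $d$ and nonnegative arc weights $\varphi$. Its vertices are called *stations*, and the ends of each arc have adjacent hosts. We write $\mathrm{in}(v)$ and $\mathrm{out}(v)$ for the total weight entering and leaving $v$, and require $\mathrm{out}(v)\le M$.

A station $v$ holds $q(v)$ *clients* and may have a *sponsor*. Clients and sponsors are nodes of $F$. Within a connected component, all clients have one colour and all sponsors have the other.

A station is *narrow* if its in-degree is at most $2R^2$, and *wide* otherwise. Put $g_v=1/\rho$ for narrow stations and $g_v=g$ for wide ones. We require:

- **(P1)** $q(v)+g_v\,\mathrm{in}(v)\le\mathrm{out}(v)+s(v)$, where $s(v)=4$ if $v$ is sponsored and $s(v)=0$ otherwise.
- **(P2)** Every unsponsored station has an outgoing arc, and all its outgoing arcs end at sponsored stations. If every unsponsored station divides one unit equally among its outgoing arcs, no station receives more than $2$.

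Clients will travel through a plan until they are absorbed by a sponsored station or declared *failed*. A *rescue plan* is a plan that holds no clients yet, with two properties. First, each sponsor is a travelling client that has visited the host of the sponsored station or a neighbour of that host. Second, each failed client has a station of its own, hosted where it failed, at which (P1) has slack at least $D$.

We combine rescue plans by disjoint union. A plan remains valid if we increase $d$ or decrease $g$.

### 4.2 Placing clients in bins

In the next two lemmas, $K$ is a power of two with $R\le K\le D$. Clients are joined to *bins* by a bipartite multigraph whose edges connect adjacent hosts. The clients of each component have the same colour.

**Lemma 8.** *Suppose that each client has exactly $\gamma K$ edges and each bin has at most $K$. A fast algorithm places each client in an adjacent bin or declares it failed, so that each bin receives at most $C$ clients. It also builds a rescue plan of width $K$ and gain $1+\varepsilon$, in which each client sponsors at most $\Lambda$ stations.*

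*Proof.* We halve the degrees repeatedly. Before a halving, each remaining client has $k\ge2$ edges and each bin has at most $b$, where $b\ge k$. Initially $k=\gamma K$ and $b=K$.

**One halving.** A bin is *heavy* if it has more than $b/2$ edges. Split each heavy bin into at most $\lceil b/m\rceil$ *servers* with at most $m$ edges each. Each client arranges its edges in pairs and keeps one edge of each pair. If a pair has an edge to a bin that is not heavy, such an edge is kept. For the other pairs, we compute a stable assignment with the pairs as customers, and keep the assigned edges.

A client fails if one of its pairs is assigned to a server of load greater than $(1/2+2\varepsilon)m$. After removing the failed clients, we continue with $k/2$ and $(1/2+2\varepsilon)(b+m)$ in place of $k$ and $b$. After at most $\Lambda$ halvings each remaining client has one edge, and
$$b\le(1+4\varepsilon)^\Lambda/\gamma+3m\le C .$$

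**The rescue plan for one halving.** Its stations are the clients that took part, each sponsoring itself, and the heavy bins, which are unsponsored. Each edge between them gives two opposite arcs, so the width is at most $K$. Condition (P2) holds because $k/(b/2)\le2$.

Put $\lambda_0=(1/2+\varepsilon)m$, which is an integer, and $\omega(\lambda)=(1+\varepsilon)^{\lambda-\lambda_0}/D$. Consider a pair assigned to a server of load $\lambda$.

- If $\lambda\ge\lambda_0$, the arc from the bin to the client along the kept edge has weight $\omega(\lambda)$.
- If $\lambda>\lambda_0$, the arc from the client to the bin along the dropped edge has weight $(1+\varepsilon)^2\omega(\lambda)$.

All other weights are zero. Since $K\le D$, we have $\mathrm{out}(v)\le M$. We verify (P1) with the factor $1+\varepsilon\ge1/\rho$ at every station.

By stability, a server of load less than $\lambda_0$ receives no weight. A server of load $\lambda\ge\lambda_0$ sends $\lambda\omega(\lambda)$ and, again by stability, receives at most $(m-\lambda)(1+\varepsilon)^3\omega(\lambda)$. We have
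$$\lambda\ge\frac{1+2\varepsilon}{1-2\varepsilon}(m-\lambda)\ge(1+\varepsilon)^4(m-\lambda).$$
Summing over the servers of a bin gives (P1) at that bin.

At a client, the pairs with $\lambda=\lambda_0$ contribute at most $2$ in total to the left side of (P1), which $s(v)$ covers. Each pair with $\lambda>\lambda_0$ contributes slack at least $\varepsilon\omega(\lambda)$. For a pair that caused a failure, this is at least $D$ by the choice of $m$. ∎

Lemma 8 overloads bins by a polylogarithmic factor, which we cannot afford at every hop through a plan. Applying it in small batches removes this loss.

**Lemma 9.** *Let $\rho^{-6}\le g\le1+\varepsilon$. Suppose that the clients form groups of size at most $R$, each group at one host. Each group has exactly $K$ edges, and each bin has at most $K$. A fast algorithm places each client in a bin adjacent to its group or declares it failed, so that each bin receives at most $g\rho R$ clients. It also builds a rescue plan of width $KR$ and gain $g\rho^5$, in which each client sponsors at most $\Lambda+2$ stations.*

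*Proof.* Put $\kappa=g\rho^2\in[1,2]$. We run batches $t=1,\dots,R$. Let $\lambda_t(v)$ be the number of clients in bin $v$ before batch $t$.

In batch $t$, each nonempty group releases one client $c$. The client sorts the edges of its group by $\lambda_t$. The first $\gamma K$ edges are *low* and the other $\rho K$ are *high*. Let $h(c)$ be the largest value of $\lambda_t$ on a low edge. If $h(c)>\kappa t+A$, the client is *late* and fails. The other released clients run Lemma 8 on their low edges.

By induction, each bin has at most $\kappa t+A+C$ clients after batch $t$. At the end it has at most $(\kappa+\gamma)R\le g\rho R$.

Lemma 8 supplies rescue plans for its own failures. It remains to build one for the late clients. Its stations are the placed clients, the late clients and the bins that end up nonempty. Each client sponsors itself, and each bin is sponsored by one of its clients, so (P2) is vacuous. For a bin $v$ and a client $c$ released in batch $t$, put
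$$\Phi_t(v)=\eta\,e^{\eta(\lambda_t(v)-\kappa t)},\qquad\Psi(c)=\eta\,e^{\eta(h(c)-\kappa t)}.$$

- If $c$ was placed in $v$, add an arc from $v$ to $c$ of weight $\Phi_t(v)$.
- If $h(c)\ge1$, add an arc of weight $\Psi(c)/(\rho^2K)$ from $c$ along each high edge. These edges lead to nonempty bins.

The width is at most $KR$. Both $\Phi$ and $\Psi$ are at most $\eta e^{\eta(A+C)}\le3D$, so the weight leaving any station is at most $6RD\le M$.

**Clients.** A client station has in-degree at most one, so it is narrow. Also $\mathrm{in}(c)\le\Psi(c)$, because $c$ can be placed only along a low edge. If $h(c)\ge1$, then $\mathrm{out}(c)=\Psi(c)/\rho$. If $h(c)=0$, then $\mathrm{in}(c)\le\eta$. In both cases (P1) holds. A late client has $\mathrm{in}(c)=0$ and $\mathrm{out}(c)\ge\eta e^{\eta A}=D$.

**Bins.** A high edge from $c$ to $v$ satisfies $\Psi(c)\le\Phi_t(v)$. Each edge of $v$ carries at most one such arc per batch, so $\mathrm{in}(v)\le\rho^{-2}\sum_t\Phi_t(v)$.

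Let $n_t\le C$ be the number of clients placed in $v$ in batch $t$. Then $\mathrm{out}(v)=\sum_tn_t\Phi_t(v)$. From $e^z\le1+z+z^2$ for $|z|\le1$, and $\eta C^2=\gamma$, we get
$$\Phi_{t+1}(v)-\Phi_t(v)\le\eta\,\Phi_t(v)\,(n_t-\kappa+\gamma).$$
Summing over $t$ and using $\Phi_1(v)\le\eta$ gives $(\kappa-\gamma)\sum_t\Phi_t(v)\le\mathrm{out}(v)+1$. Since $\kappa-\gamma\ge\kappa\rho$, we obtain
$$g\rho^5\,\mathrm{in}(v)\le\mathrm{out}(v)+1 .$$
As $g\rho^5\ge1/\rho$, this proves (P1) for both wide and narrow bins. ∎

### 4.3 Covering with slack

**Lemma 10.** *Consider a plan whose width $d\le D$ is a power of two and whose gain satisfies $\rho^{-6}\le g\le1+\varepsilon$. A fast algorithm moves each client along at most $\ell$ arcs, until it fails or is absorbed by a sponsored station. Each station absorbs at most $39R^2\ell$ clients. If $d\le2R^2$, no client fails. Otherwise the algorithm builds a rescue plan of width $d/2$ and gain $g\rho^5$, in which each client sponsors at most $\ell(\Lambda+2)$ stations.*

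*Proof.* We perform steps $i=0,\dots,\ell-1$. We maintain that before step $i$, station $v$ holds at most
$$\rho^i\,\mathrm{out}(v)+\begin{cases}6R^2&\text{if }v\text{ is unsponsored},\\38R^2&\text{if }v\text{ is sponsored}\end{cases}\tag{6}$$
clients. For $i=0$ this follows from (P1).

**One step.** Each sponsored station first absorbs $39R^2$ clients, or all of them if it has fewer. Put $\varphi_i=\rho^i\varphi$, and let each unsponsored station add a further weight $7R^2$ to $\varphi_i$, divided equally among its outgoing arcs. Write $\mathrm{in}_i$ and $\mathrm{out}_i$ for the resulting totals. A station that still has clients now has at most $\mathrm{out}_i(v)-R$ of them.

Each station sends $\lceil\varphi_i(e)\rceil$ clients along each arc $e$ to a narrow station, for as long as it has clients. If $d\le2R^2$, all stations are narrow and this moves every client.

Otherwise put $K=d/(2R)$, so that $R\le K\le D$. Replace each arc $e$ into a wide station by $\lceil\varphi_i(e)K/R\rceil$ parallel edges. Suppose that a station still has clients, and that its arcs to wide stations have total weight $u$. It then has at most $u-R$ clients, which form at most $u/R$ groups of size at most $R$. So we can give each group $K$ edges of its own. Each wide station packs the used edges entering it into as few bins of at most $K$ edges as possible. Now apply Lemma 9. Its rescue plan has width $KR=d/2$.

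**The invariant.** A wide station $v$ has at most $\mathrm{in}_i(v)/R+2R+1$ bins, each receiving at most $g\rho R$ clients. A narrow station receives at most $\mathrm{in}_i(v)+2R^2$ clients. In either case, $v$ receives at most
$$g_v\rho\,\mathrm{in}_i(v)+6R^2$$
clients, and none of its previous clients remain. By (P2), $\mathrm{in}_i(v)=\rho^i\,\mathrm{in}(v)$ if $v$ is unsponsored, and $\mathrm{in}_i(v)\le\rho^i\,\mathrm{in}(v)+14R^2$ otherwise. Together with (P1) and $g_v\le2$, this gives (6) for $i+1$.

**Termination.** In step $i=\ell-2$ we have $\rho^iM\le1$, so the sponsored stations absorb all their clients. By (P2), all other clients fail or move to sponsored stations, where they are absorbed in the last step. ∎

A *link* is a pair consisting of a white node and a black node at distance $\operatorname{polylog}D$. Links may be repeated.

**Lemma 11.** *There are a bound $Y(D)=\operatorname{polylog}D$ and a fast algorithm that finds links such that every node is in at most $Y(D)$ links, and every edge has an endpoint in at least one link.*

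*Proof.* We first build a plan whose clients form a vertex cover. For $i=\Lambda,\dots,0$, all nodes with at least $2^i$ remaining neighbours become clients and are then removed. At the start of phase $i$, all remaining degrees are less than $2^{i+1}$.

Each node $u$ that is present at the start of phase $i$ hosts and sponsors a station $(u,i)$. Each new client hosts and occupies an unsponsored station. It divides weight $1$ equally among arcs to the stations $(u,i)$ of its neighbours that are present. No station receives more than $2$, so this is a plan of width $D$ and gain $1+\varepsilon$.

Now repeat the following. Apply Lemma 10, and link each absorbed client to the sponsor of the absorbing station. Every node that has a failed neighbour in $F$ chooses one, and becomes a client at that neighbour's station in the rescue plan. Each station gets at most $D$ clients, so (P1) holds. The colour condition also holds: in each component, the new sponsors are old clients of one colour and the new clients are neighbours of such clients.

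The linked nodes and the current clients always form a vertex cover, because a failed client is replaced by all its neighbours. After $j$ repetitions the width is $D/2^j$ and the gain is $(1+\varepsilon)\rho^{5j}$. For $j\le\Lambda$,
$$(1+\varepsilon)\rho^{5j+6}\ge(1+\varepsilon)(1-11\Lambda\gamma)\ge(1+\varepsilon)(1-11\varepsilon/16)\ge1,$$
so Lemma 10 applies each time. Within $\Lambda$ applications we reach one in which nobody fails.

By induction, each client or sponsor of the $j$th plan is within distance $j(\ell+1)$ of the host of its station. Hence the links are short and the algorithm is fast. Each node is a client at most once per plan and sponsors at most $\ell(\Lambda+2)$ stations per plan. It is therefore in $O(\Lambda^2\ell^2R^2)$ links. ∎

We will use Lemma 11 in a weighted form, in which the error is additive.

**Lemma 12.** *Suppose that the nodes have integer weights $0\le a(v)\le D$, and put $Y=Y(D^2)$. A fast algorithm finds links such that each node $v$ is in at most $a(v)$ links, and each edge has an endpoint $v$ that is in more than $a(v)-Y$ links.*

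*Proof.* Replace each node $v$ by $\lfloor a(v)/Y\rfloor$ copies and each edge by a complete bipartite graph. Apply Lemma 11, subtract from each weight the number of links at its copies, and repeat. The weights stay nonnegative. If both ends of an edge have weight at least $Y$, then all copies of one end are linked, so that end loses at least a $1/(2Y)$ fraction of its weight. Hence $O(Y\log D)$ repetitions suffice. ∎

### 4.4 Maximal signed matchings

We now remove the additive error and prove Theorem 3.

Give each white node charge $+1$ and each black node charge $-1$. We move integer amounts of charge along paths of length $\operatorname{polylog}D$, and record on each edge the net amount moved from white to black. If every node ends with its initial charge or with zero, the record is a signed matching, and the matched nodes are those with charge zero.

An edge is *live* if both its ends are charged, so the goal is to leave no live edge. To *cancel* within a set is to discharge equally many of its white and black nodes, until charges of at most one sign remain.

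We use a constant-time *grouping* of a 2-coloured graph without isolated vertices. Each white vertex chooses a black neighbour, and each chosen vertex forms a group with those that chose it. Every other black vertex joins the group of a white neighbour. Each group is connected, contains both colours, and has diameter at most $4$.

The first two steps find places where small errors of opposite signs can be left without being adjacent. The third step moves the errors there. Let $J=\operatorname{polylog}D$ be a power of two, to be fixed in Step 3.

**Step 1: pieces.** Start with singleton *parts*, and repeat the following $1+\log_2J$ times. Apply grouping to the graph of positive and negative parts joined by live edges, ignoring isolated parts. Merge each group into one part and cancel within it.

Live edges can only disappear. So, by induction, a part that still meets a live edge is a connected union of at least $J$ groups from the first round. Its diameter is $\operatorname{poly}(J)$. Each first-round group contains both colours and has at most $D^2+1$ nodes.

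In each such part, take a rooted spanning tree on its first-round groups. Repeatedly cut off a minimal rooted subtree with at least $J$ vertices, and attach any final remainder to an adjacent subtree. Call the resulting node sets *pieces*, and let $H$ be their adjacency graph.

Each piece has at least $J$ nodes of each colour and charges of at most one sign. Both ends of every live edge lie in pieces. The sizes of the pieces and the degrees of $H$ are at most some $d=J\operatorname{poly}(D)$.

**Step 2: safe places.** Each charged piece starts as a *team* and is its *leader*. A leader has the sign of its team. Repeat the following $\lceil\log_2(d+2)\rceil$ times. Apply grouping to the edges of $H$ that join leaders of opposite signs. Merge the teams of each group and cancel within the merged team. If charge remains, one of the old leaders of that sign becomes the new leader. Otherwise dissolve the team.

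Leaders never change sign, and no new leaders appear. Hence a leader that is still adjacent to an opposite leader took part in every round. By induction, its team is *large*, meaning that it has at least $d+2$ pieces. Each piece of a team is within $H$-distance $O(\log d)$ of the leader, as this distance grows by at most $4$ per round.

We now create *offers*, which are labelled pairs $(p^+,p^-)$ of pieces.

- Each large team numbers $d+2$ of its pieces by $1,\dots,d+2$. Its leader $p^+$ picks a number $j$ that appears neither on $p^+$ nor on an adjacent piece. The team offers $(p^+,p^-)$ with label $j$, where $p^-$ is its own piece number $j$.
- If a live edge joins two teams that are not large, their positive leader $p^+$ and negative leader $p^-$ form an offer with label $0$.

Among offers with the same label, no first piece equals or is adjacent to a second piece. Every live edge is within $H$-distance $O(\log d)$ of an offer, and the two pieces of an offer are within $H$-distance $O(\log d)$ of each other.

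Two offers *clash* if they have equal or adjacent pieces. For each bit of the labels in turn, delete every offer with bit $1$ that clashes with a remaining offer with bit $0$. Afterwards, clashing offers have equal labels. Then keep one offer for each first piece, and among those keep one for each second piece.

In each of these $O(\log d)$ deletion steps, every deleted offer clashes with one that survives the step. So every live edge is within $H$-distance $O(\log^2d)$ of a surviving offer. The surviving offers are pairwise disjoint. Let $P^+$ be the set of white nodes in their first pieces, and $P^-$ the set of black nodes in their second pieces. **No edge joins $P^+$ to $P^-$.**

**Step 3: moving the errors.** Let $Z$ consist of the ends of live edges, the nodes of $P^+\cup P^-$, and the neighbours of $P^+\cup P^-$. Partition $Z$ into *clusters*, one for each surviving offer. An offer takes its own nodes of $P^+\cup P^-$. Every other neighbour of $P^+\cup P^-$ joins an adjacent offer. Every remaining node of $Z$ joins an offer within $H$-distance $O(\log^2d)$.

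Each cluster contains at least $J$ nodes of $P^+$ and at least $J$ nodes of $P^-$. It has at most $d^{O(\log^2d)}$ nodes, at pairwise distance $\operatorname{polylog}D$ in $F$. Let $z$ denote its total charge.

We apply Lemma 12 three times, to graphs on the clusters. Each link moves one unit of charge from the positive side to the negative side. All degrees and weights are at most some $D^*=d^{O(\log^2d)}$, so $Y=Y((D^*)^2)$ is polynomial in $\log J+\log D$. We can therefore fix $J=\operatorname{polylog}D$ with $J\ge2Y$. Call a cluster *high* if $z>2Y$ and *low* if $z<-2Y$.

1. Join positive and negative clusters that are within distance two in the adjacency graph of clusters, and use the weights $|z|$. Afterwards, no high cluster is within distance two of a low one.
2. Join high clusters to adjacent negative clusters. Use the weights $z-Y$ on the former and $Y-z$ on the latter. No cluster becomes high, low or negative. For each joined pair, either the first cluster ends with $z<2Y$ or the second ends with $z>0$. So no high cluster has a negative neighbour.
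3. Do the same with the signs reversed, so that no low cluster has a positive neighbour. Only neighbours of low clusters can become negative, and these are not adjacent to high clusters. So the outcome of the second application is preserved.

Finally, rearrange the charge within each cluster. The total of a high cluster has only decreased, so it can put unit charges on $z$ of its white nodes that were charged at the start of Step 3. Any other positive cluster has $z\le J$ and uses $z$ of its nodes in $P^+$. Negative clusters act symmetrically. All other nodes of $Z$ get charge zero.

Suppose that an edge $\{w,b\}$ is now live. If both ends are in $Z$, they lie in adjacent clusters of opposite signs, neither of which can be high or low. Then $w\in P^+$ and $b\in P^-$, which is impossible. If one end is outside $Z$, then neither end is in $P^+\cup P^-$, so both were charged at the start of Step 3. The edge was live at that time, so both ends are in $Z$, again a contradiction.

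All steps are fast. This proves Theorem 3. ∎

### 4.5 Discrete load balancing

We use the level-by-level algorithm of [10], with signed matchings in place of matchings. Its correctness depends on which tokens leave and which slots are filled, but not on which token fills which slot.

*Proof of Theorem 4.* Let $x$ denote the current loads. Call $v$ *supported* if $x(u)\ge x(v)-\operatorname{dist}(u,v)$ for all $u$. We run phases $h=L,\dots,2$, and maintain that all nodes of load greater than $h$ are supported before phase $h$.

Build a 2-coloured graph $F_h$. Its white vertices are the unsupported nodes of load $h$. Its black vertices are the *slots* $(u,i)$ with $x(u)<i<h$. Join $v$ to $(u,i)$ if $i\le h-\operatorname{dist}(u,v)$.

Find a maximal signed matching in $F_h$, and route the value of each edge along a shortest path in $G$. Each matched white node loses one token, and each node gains one token per matched slot. Let $x'$ be the new loads. A load can decrease only from $h$ to $h-1$, and it can increase only up to $h-1$.

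Let $x'(v)\ge h$, so that $x'(v)=x(v)$. We show that $x'(u)\ge x(v)-\operatorname{dist}(u,v)$ for all $u\ne v$.

- **Case $x(v)>h$.** Then $v$ was supported, and only white nodes $u$ need checking. If $x(v)-\operatorname{dist}(u,v)\ge h$, the triangle inequality would make $u$ supported, which it is not. So $x(v)-\operatorname{dist}(u,v)\le h-1\le x'(u)$.
- **Case $x(v)=h$.** The required load $h-\operatorname{dist}(u,v)$ is at most $h-1$, so if $u$ had this much load before, it still does. Otherwise $v$ is an unmatched white vertex. By maximality, every slot $(u,i)$ with $x(u)<i\le h-\operatorname{dist}(u,v)$ is matched, and so $u$ reaches the required load.

After the last phase, every node of load at least $2$ is supported. Adjacent loads therefore differ by at most one.

The degrees of $F_h$ are at most $L\Delta^L$, and one round on $F_h$ takes $O(L)$ rounds on $G$. By Theorem 3, the total time is $L^2\operatorname{polylog}(L\Delta^L)=\operatorname{poly}(L,\log\Delta)$. ∎

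## 5 Conclusions

For deterministic algorithms whose running time is independent of $n$, we have shown that:

- at constant load and constant range, discrete load balancing needs $\Delta^{\Omega(1)}$ rounds;
- with unrestricted range, its complexity is $(L\log\Delta)^{\Theta(1)}$.

The exponents remain open in both statements. In particular, we do not know whether range $r$ permits time $\Delta^{O(1/r)}$ when $L=2$, or whether a maximal signed matching can be found in $O(\log\Delta)$ rounds. It is also open whether Theorem 4 holds in the CONGEST model.
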